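# Beyond a Fixed Conditional Covariance: Topological Obstructions and a Depth Hierarchy in Conditional Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal linear conditional variational autoencoder (CVAE) assigns one latent coordinate to each large eigenvalue of the conditional covariance of the output. When this covariance varies with the condition, one expects a nonlinear CVAE to reproduce the linear solution at every condition. We show that this can be impossible, because the eigenvectors need not admit a continuous choice of sign, and we determine the resulting loss. For Gaussian conditionals and decoders of Lipschitz size $\Lambda$ in the condition, a single sign change costs order $1/\Lambda$ in the evidence lower bound, whatever the encoder network and the latent dimension. A top-down hierarchy with $L$ latent layers reduces the cost to $O(\Lambda^{-L})$. For one active mode we find the exact exponent, which is a topological invariant of the eigenvector bundle. This gives a strict hierarchy in depth that no width can overcome. In contrast, a Markovian hierarchy with a bottom-up encoder removes the obstruction with two layers.

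## 1 Introduction

Much of the theory of posterior collapse comes from linear models (Lucas et al., 2019; Wang & Ziyin, 2022). Dang et al. (2024) solved the linear version of the CVAE of Sohn et al. (2015). Their solution is governed by one matrix $\mathbf E$, the covariance of the output $y$ that the condition $x$ leaves unexplained. The nonzero columns of the optimal decoder are eigenvectors of $\mathbf E$ with eigenvalues above a threshold, and the remaining latents collapse. The order and signs of the columns are arbitrary.

In applications, the unexplained covariance is a function $\mathbf E(x)$, so the order and signs must be chosen at every $x$. We ask: *can one network make all these choices consistently, and if not, what does the failure cost?*

**Contribution:** We answer this question for Gaussian conditionals, allowing arbitrary nonlinear networks. Our contributions are three-fold:

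1. We prove that a CVAE with one latent layer loses at least $c/\Lambda$ whenever an active eigenvector changes sign around a loop of conditions. For a simple active spectrum, this rate is sharp and there is no other obstruction (see Section 3).
2. We prove that $L$ top-down layers lose $O(\Lambda^{-L})$, and we determine the exact rate when one mode is active. All lower bounds are uniform in the latent dimensions (see Section 4.1).
3. We prove that a two-layer Markovian hierarchy loses nothing, even with an unlearnable first encoder variance, provided that this variance is sufficiently anisotropic (see Section 4.2).

**Notation:** We write $\gamma$ for the standard Gaussian measure and $\varphi$ for its density, in any dimension. The density of $\mathcal N(\mu,T)$ on $\mathbb R$ is $\varphi_{\mu,T}$. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants as $\Lambda\to\infty$. Constants $c,C,\alpha>0$ may change from line to line. They may depend on the data distribution and on $L$, but never on the latent dimensions or the networks.

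## 2 Background on Conditional Variational Autoencoders

**Data:** The condition $x$ has a positive continuous density on a compact connected smooth submanifold $X\subset\mathbb R^{D_0}$, possibly with boundary. The output satisfies
$$y\mid x\sim\mathcal N(m(x),\mathbf E(x)),\qquad y\in\mathbb R^D,$$
where $m$ and $\mathbf E$ are smooth and $\mathbf E(x)$ has eigenvalues $\theta_1(x)\ge\dots\ge\theta_D(x)>0$.

The decoder variance $\eta_{\rm dec}^2$ and the KL weight $\beta$ are fixed. We rescale $y$ so that the collapse threshold $\beta\eta_{\rm dec}^2$ equals $1$. An eigenvalue is *active* if it exceeds $1$. We write $\mathbf S(x)=(\mathbf E(x)-\mathbf I)_+$ for the positive part.

The data are *regular with $r$ active modes* if $\theta_1>\dots>\theta_r>1>\theta_{r+1}$ throughout $X$, the last inequality being void for $r=D$. The active eigenlines then form line bundles $\mathcal E_1,\dots,\mathcal E_r$ over $X$. A section of $\mathcal E_i$ is a continuous choice of a vector, possibly zero, in the $i$-th eigenline.

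**Top-down hierarchical CVAE:** The latent $z=(z_1,\dots,z_L)$ has prior $\gamma$, with $z_l\in\mathbb R^{d_l}$. The decoder has mean $f(x,z)$. The encoder is
$$q(z\mid x,y)=\prod_{l=1}^L q(z_l\mid x,y,z_{<l}).$$
Each factor is a Gaussian with diagonal covariance, whose means and variances are arbitrary measurable functions.

The case $L=1$ is the usual CVAE. Learned diagonal Gaussian priors $p(z_l\mid x,z_{<l})$, as in Sønderby et al. (2016) and Child (2021), reduce to this form by standardizing each layer. The function $f$ is then the whole sampler, from noise to output mean.

Up to constants, the negative evidence lower bound (ELBO) at $x$ is
$$\ell(x)=\mathbb E_{y\mid x}\big[\mathbb E_q\|y-f(x,z)\|^2+2D_{\rm KL}(q\,\|\,\gamma)\big].$$
With enough latents, the linear solution for the covariance $\mathbf E(x)$ attains
$$\ell^*(x)=\sum_{\theta_i(x)>1}(1+\log\theta_i(x))+\sum_{\theta_i(x)\le1}\theta_i(x).$$
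No model does better (Lemma 1). We call $\Delta(x)=\ell(x)-\ell^*(x)\ge0$ the *gap* at $x$.

**Size of the decoder:** Set
$$B(z)=\sup_x\|f(x,z)\|+\operatorname{Lip}\big(f(\cdot,z)\big),\qquad \|f\|_{\rm Lip}^2=\mathbb E_\gamma B(z)^2 .$$
No regularity in $z$ beyond measurability is required. We study
$$G_L(\Lambda)=\inf\big\{\mathbb E_x\Delta(x):\ \|f\|_{\rm Lip}\le\Lambda\big\},$$
where the infimum also runs over all encoders and **all latent dimensions** $d_1,\dots,d_L$.

## 3 Revisiting the CVAE with One Latent Layer

**Theorem 1 (One layer).**

*(a) Suppose that an eigenvalue is simple and active along a smooth closed curve in the interior of $X$, and that its unit eigenvector returns with the opposite sign. Then there is $c>0$ such that $G_1(\Lambda)\ge c/\Lambda$ for all $\Lambda\ge1$. Moreover, every one-layer model whose decoder is continuous in $x$ has $\Delta(x)\ge c$ at some point of the curve.*

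*(b) For regular data, $G_1(\Lambda)\asymp1/\Lambda$ if some $\mathcal E_i$ is nontrivial. Otherwise $G_1(\Lambda)=0$ for all large $\Lambda$.*

The proof is completed in Appendix D. The diagonal posterior forces each active direction to be carried by a single latent coordinate. After one turn around the curve, the corresponding decoder column has the wrong sign. Passing the direction to a spare coordinate does not help, since the two coordinates are correlated under the posterior while they share it. The theorem shows that nonlinear networks and unlimited width offer no way around this.

## 4 Beyond One Layer: Top-Down and Markovian Hierarchies

### 4.1 Top-down hierarchical CVAE

Fix a smooth triangulation of $X$. Its $k$-skeleton is the union of its simplices of dimension at most $k$. For regular data with one active mode, define
$$k_L=\min\{k:\ \text{any $L$ sections of $\mathcal E_1$ over the $k$-skeleton have a common zero}\},$$
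with $\min\emptyset=\infty$.

General position gives $k_L\ge L$. Equality holds if $w_1(\mathcal E_1)^L\ne0$, where $w_1$ is the first Stiefel–Whitney class. Indeed, this power is the top Stiefel–Whitney class of $\mathcal E_1^{\oplus L}$, and it remains nonzero on the $L$-skeleton (Milnor & Stasheff, 1974).

**Theorem 2 (Top-down hierarchy).** *Let the data be regular with $r$ active modes.*

*(a) We have $G_L(\Lambda)=O(\Lambda^{-L})$. If $L>\dim X$, then $G_L(\Lambda)=0$ for all large $\Lambda$. Both bounds are attained with $d_l=r$ and networks that are affine in $(y,z)$.*

*(b) Let $r=1$. If $k_L<\infty$, then*
$$G_L(\Lambda)\asymp\Lambda^{-k_L}.$$
*If $k_L=\infty$, then $G_L(\Lambda)=0$ for all large $\Lambda$.*

The proof is in Appendices B–D. Two different layers can share an active direction at no cost, because the later encoder factor sees the earlier latent. Each layer therefore contributes one section of $\mathcal E_1$, and the model fails only near their common zeros. In particular, the least depth with zero gap is the least number of sections without a common zero. This number is the Schwarz genus of the double cover of unit eigenvectors.

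The main difficulty is the lower bound. A nonlinear decoder can use early latents as random seeds that move the failure around, so that the gap is small at every single $x$. We must therefore charge each rare bad latent path to the gap in proportion to its probability, with a constant independent of the width. This is Proposition 1.

**Remark 1 (Forced posterior collapse).** Let $r=1$, and let $f=m(x)+\sum_l\mathbf U_l(x)z_l$ be continuous with $\Delta\equiv0$. By Lemma 1, $\sum_l\mathbf U_l\mathbf U_l^\top=\mathbf S$ and the encoder is the exact posterior. Diagonality then allows each $\mathbf U_l$ at most one nonzero column. Its column sum is thus a section of $\mathcal E_1$ that vanishes exactly where $\mathbf U_l=0$. If $w_1(\mathcal E_1)^j\neq0$, *any $j$ layers collapse completely at some common condition*, however far $\theta_1$ lies above the threshold.

### 4.2 Markovian hierarchical CVAE

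We now feed the condition to every map of the two-latent Markovian model of Dang et al. (2024). The generative chain is
$$h_2\sim\mathcal N(0,\mathbf I),\qquad h_1\mid h_2\sim\mathcal N(\mathbf U_2(x)h_2,\mathbf I),\qquad f=m(x)+\mathbf U_1(x)h_1 .$$
The encoder $q(h_1\mid x,y)\,q(h_2\mid x,h_1)$ runs bottom-up, with diagonal covariances $\mathbf\Sigma_1$ and $\mathbf\Sigma_2$. In $\ell$, the KL divergence is now taken to the joint prior of $(h_1,h_2)$.

**Theorem 3 (Two Markovian layers).** *Suppose that $1$ is not an eigenvalue of any $\mathbf E(x)$, and fix $t>\max(1,\max_x\theta_1(x))$. There is a Markovian model with $h_1,h_2\in\mathbb R^D$, smooth in $x$ and affine in the other variables, such that*
$$\Delta\equiv0,\qquad \mathbf\Sigma_1=\operatorname{diag}(t,t^2,\dots,t^D).$$

The proof is in Appendix E. Eigenvalue crossings are allowed, and the depth does not depend on $X$. The anisotropic noise gives $h_1$ a covariance with trivial eigenvector bundles, which the second layer then encodes exactly.

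**Remark 2 (Anisotropy is needed).** For regular data with $r=1$ and $\mathcal E_1$ nontrivial, no continuous affine Markovian model with $\mathbf\Sigma_1=\sigma^2\mathbf I$ has $\Delta\equiv0$.

Suppose otherwise. By Lemma 1, $\mathbf U_1$ has range $\mathcal E_1$, the columns of $\mathbf U_2$ are orthogonal, and
$$(\mathbf I+\mathbf U_2\mathbf U_2^\top)^{-1}=\sigma^{-2}\mathbf I-\mathbf U_1^\top\mathbf U_1.$$
If $h_1$ is scalar, $\mathbf U_1$ trivializes $\mathcal E_1$. If not, $\mathbf U_2$ has a unique longest column, which spans the row space of $\mathbf U_1$. Its image under $\mathbf U_1$ trivializes $\mathcal E_1$.

### 4.3 Removing the obstruction

| Change to the model | Effect on the gap |
|---|---|
| Wider latent layers or a stronger encoder network | The rate is unchanged |
| $L$ top-down layers | $O(\Lambda^{-L})$, and zero for $L>\dim X$ |
| Two affine Markovian layers, isotropic $\mathbf\Sigma_1$ | Zero is not attained |
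| Two Markovian layers, $\mathbf\Sigma_1$ as in Theorem 3 | Zero |

*Table 1: Design choices for regular data with one active mode and a nontrivial eigenvector bundle.*

## 5 Examples

**Conditioning on an axis.** Let $X=\{vv^\top:\|v\|=1\}\cong\mathbb{RP}^{D-1}$, $m=0$ and $\mathbf E(x)=\frac12\mathbf I+x$. The condition specifies the axis along which the output is most uncertain. Here $\mathcal E_1$ is the tautological bundle, so $w_1^L\ne0$ for $L<D$. Hence
$$G_L(\Lambda)\asymp\Lambda^{-L}\qquad(1\le L<D).$$
A top-down model needs exactly $D$ layers to reach zero gap, whatever its width. The Markovian model needs two.

**A contractible condition space.** On the unit disc, let
$$\mathbf E(x)=3\mathbf I+\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}.$$
At polar angle $\vartheta$, the top eigenvector is $(\cos\frac\vartheta2,\sin\frac\vartheta2)$. Theorem 1(a) gives $G_1(\Lambda)\ge c/\Lambda$, while Theorem 3 gives zero gap. Both conclusions survive small perturbations of $\mathbf E$. The sign change is the familiar one around a conical eigenvalue crossing (Herzberg & Longuet-Higgins, 1963).

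## 6 Related Works

**Optima of VAEs:** The closest work is Dang et al. (2024), whose linear CVAE solution gives the benchmark $\ell^*$. Rolínek et al. (2019) explain why diagonal posteriors select principal directions. Yacoby et al. (2020) show that a gap appears when the decoder class forbids the required rotation. Zheng et al. (2022) count active CVAE latents for data on manifolds. Zhao et al. (2017) show that optimal Markovian hierarchies have a form of redundancy, whereas in Theorem 3 the second layer is indispensable.

An exactly tight ELBO is known to restrict the decoder severely (Shekhovtsov et al., 2022), through the theory of distributions with exponential-family conditionals (Arnold et al., 1999). Lemma 4 is a quantitative, dimension-free and hierarchical form of that idea.

**Topology and autoencoders:** Batson et al. (2021), Esmaeili et al. (2023) and van Hulst et al. (2026) study mismatches between the topology of a data manifold and that of the latent space. Kvalheim & Sontag (2024) confine the resulting error to a set of arbitrarily small measure. Salmona et al. (2022) prove Lipschitz lower bounds for generating multimodal laws. Our obstruction has a different source. Every conditional law is a full-rank Gaussian, and enlarging the latent space does not help.

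**Tools:** The genus is due to Schwarz (1966), and Smale (1987) used it to prove complexity lower bounds. Random translates of a skeleton and retraction away from the dual skeleton are standard devices (Federer & Fleming, 1960; Hang & Lin, 2003). Lemma 1 is Gaussian rate–distortion duality (Berger, 1971) with its remainder retained.

## 7 Concluding Remarks

The sign ambiguity in the linear CVAE solution becomes a real constraint once the covariance depends on the condition. Its cost is governed by the number of latent layers and the direction of inference, and width does not change the rate.

The sharp lower bound for $L\ge2$ is proved only for one active mode. For several active modes we have the one-layer dichotomy and the upper bounds. We also assume Gaussian conditionals, a fixed isotropic decoder variance and a common KL weight for all layers, and we do not study training dynamics.

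# Appendix

## A Preliminary Lemmas

### A.1 The gap controls a Hellinger distance

Fix $x$ and subtract $m(x)$ from $y$ and $f$. Let $\nu$ and $\nu_*$ be the densities of $\mathcal N(0,\mathbf E)$ and $\mathcal N(0,\mathbf I+\mathbf S)$.

**Lemma 1.** *For any encoder with density $\rho(y,z)$ relative to $\gamma$,*
$$\Delta\ge2\int\mathbb E_\gamma\Big(\sqrt{\nu_*(y)\rho(y,z)}-\sqrt{\varphi(y-f(z))}\Big)^2\,\frac{\nu(y)}{\nu_*(y)}\,dy.$$
*Moreover, $\Delta=0$ exactly when $f\sim\mathcal N(0,\mathbf S)$ under $\gamma$ and the encoder is the exact posterior for $y=f+\mathcal N(0,\mathbf I)$.*

*Proof.* Consider the densities $a=\nu\rho$ and $b=\nu\varphi(y-f)/\nu_*$ relative to $dy\otimes\gamma$. Direct substitution gives $\Delta=2\int a\log(a/b)$. In an eigenbasis of $\mathbf E$,
$$\int b\,dy=\prod_{\theta_i\le1}e^{-(1-\theta_i)f_i^2/2}\le1.$$
Since $\int a=1$, we get
$$\int a\log(a/b)\ge2\int(a-\sqrt{ab})\ge\int(\sqrt a-\sqrt b)^2.$$
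Thus $\Delta=0$ exactly when $\rho=\varphi(y-f)/\nu_*$. Integrating this identity over $z$ identifies the law of $f$. ∎

### A.2 Polynomials in Gaussian variables

We use two facts about a polynomial $Q$ of degree at most four in any number of standard Gaussian variables.

- **(P1)** If $|Q|\le\eta$ with probability at least $a>0$, then $\|Q\|_2\le C_a\eta$ (Carbery & Wright, 2001).
- **(P2)** For each $q<\infty$, $\|Q\|_q\le C_q\|Q\|_2$ (hypercontractivity; Janson, 1997).

A polynomial of the form $c_0+\sum_i(a_iz_i+b_iz_i^2)$ is called *separable*. The log-density of a diagonal Gaussian relative to $\gamma$ is separable.

**Lemma 2.** *Let $h_1,\dots,h_D$ have degree at most two and $L^2$ norms at most $M$. Suppose that $\|\sum_ah_a^2-g\|_2\le\eta\le1$ for a separable $g$. Then the affine part $\mu+\mathbf Uz$ of the Hermite expansion of $h$ satisfies*
$$\|h-\mu-\mathbf Uz\|_2+\|\operatorname{offdiag}(\mathbf U^\top\mathbf U)\|_F\le C_{M,D}\,\eta^{1/4}.$$

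*Proof.* Write the rest of $h_a$ as $z^\top H_az-\operatorname{tr}H_a$, with $H_a$ symmetric. Let $\mathbf T$ be the symmetrization of the tensor $\sum_aH_a\otimes H_a$. The fourth Hermite component of $\sum_ah_a^2$ has squared norm $24\|\mathbf T\|^2$, so $\|\mathbf T\|\le\eta$.

For a unit vector $e$, we have $\sum_a(e^\top H_ae)^2=\langle\mathbf T,e^{\otimes4}\rangle\le\eta$. Hence $\|H_a\|_{\rm op}^2\le\eta$. Also,
$$3\|\mathbf T\|^2=\sum_{a,b}\langle H_a,H_b\rangle^2+2\sum_{a,b}\operatorname{tr}(H_aH_bH_aH_b).$$
Each trace has modulus at most $\|H_aH_b\|_F^2\le\eta M^2$. Therefore $\|H_a\|_F^4\le C\eta$.

By (P2), $\|\mu+\mathbf Uz\|^2-g$ now has $L^2$ norm $O(\eta^{1/4})$. Its coefficient of $z_iz_j$, for $i<j$, is $2(\mathbf U^\top\mathbf U)_{ij}$. ∎

**Lemma 3.** *Let $P,h,g$ have degree at most two and $L^2$ norms at most $M$. Suppose that, with probability at least $0.9$,*
$$P>0\quad\text{and}\quad|g-h^2/P+\log P|\le\eta\le1.$$
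*Then $\operatorname{Var}P\le C\eta^\alpha$, where $C$ and $\alpha$ depend only on $M$.*

*Proof.* Take independent standard Gaussian vectors $z,z'$ and restrict the polynomials to the circle $z\cos t+z'\sin t$. They become trigonometric polynomials of degree at most two. Every point of the circle has law $\gamma$. By Markov's inequality, with probability at least $1/2$, the coefficients are bounded by $C$ and the hypothesis holds on a set $J$ of angles with $|J|\ge\pi$. Fix such a circle.

Put $\Gamma=g-h^2/P+\log P$. On $\{P>0\}$ we have $\Gamma'=N/P^2$, where
$$N=g'P^2-2hh'P+h^2P'+PP'$$
is a trigonometric polynomial of degree at most six. So $\{P>0\}$ splits into a bounded number of intervals on which $\Gamma$ is monotone. Since $|\Gamma|\le\eta$ on $J$, it follows that $\int_J|\Gamma'|\le C\eta$, and hence $\int_J|N|\le C\eta$. For trigonometric polynomials of bounded degree, the integral over a set of measure at least $\pi$ controls the supremum (the Remez inequality). Thus $\|N\|_\infty\le C\eta$.

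We next show that $N\equiv0$ forces $P$ to be constant. If $P\not\equiv0$, then $P'/P=(h^2/P-g)'$ as meromorphic functions of $t\in\mathbb C$. A derivative has no residues, so $P$ has no complex zeros. A real trigonometric polynomial without complex zeros is constant.

The Łojasiewicz inequality concerns continuous semialgebraic functions $F_1,F_2$ on a compact semialgebraic set. If $F_1=0$ implies $F_2=0$, it gives $|F_2|\le C|F_1|^\alpha$ (Bochnak et al., 1998, Corollary 2.6.7). Apply it to the coefficient norms of $N$ and $P'$ on a ball in the $15$-dimensional space of triples $(P,h,g)$. We obtain $\|P'\|_\infty\le C\eta^\alpha$.

Therefore $|P(z)-P(z')|\le C\eta^\alpha$ with probability at least $1/2$, and (P1) finishes the proof. ∎

## B Rigidity of Scalar Hierarchies

Here $y$ and $f$ are scalar. A *node of depth $j\ge0$* consists of:

- a function $f(z_1,\dots,z_j)$;
- a weight $\omega(y)>0$;
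- a product $\rho=\rho_1\cdots\rho_j$, where $\rho_l(y,z_{\le l})$ is the density in $z_l$, relative to $\gamma$, of a diagonal Gaussian.

Expectations and probabilities refer to $\gamma$. Define
$$p(y)=\mathbb E\,\varphi(y-f),\qquad\delta(y)^2=\mathbb E\Big(\sqrt{\omega(y)\rho}-\sqrt{\varphi(y-f)}\Big)^2 .$$
The *defect* of the node is $(\int\delta(y)^2dy)^{1/2}$. The density $p$ satisfies $p\le1/2$ and $|p'|\le1/2$.

Fixing $z_1=\zeta$ gives a *child* of depth $j-1$, with weight $\omega_\zeta=\omega\rho_1(\cdot,\zeta)$. We mark its quantities by the subscript $\zeta$ and write $\delta_\zeta$ for its defect. Then
$$\mathbb Ep_\zeta=p,\qquad\mathbb E\delta_\zeta(y)^2=\delta(y)^2,\qquad|\sqrt{\omega(y)}-\sqrt{p(y)}|\le\delta(y).\tag{1}$$
The last bound is the triangle inequality in $L^2(\gamma)$, and it also holds for each child.

The next lemma says that a node with small defect uses essentially one coordinate of its first layer, and uses it linearly.

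**Lemma 4.** *For $j\ge1$ and $\kappa>0$, there are $C,\alpha,b,\delta_0>0$ with the following property. Consider a node of depth $j$ with $\max p\ge\kappa$ and defect at most $\delta\in(0,\delta_0]$. There are $\mu\in\mathbb R$, $T\in[1,C]$, $u\in[-C,C]$ and a coordinate $i$ such that, with*
$$\bar p_\zeta=\varphi_{\mu+u\zeta_i,T},\qquad\bar p=\varphi_{\mu,T+u^2},\qquad R=\sqrt{b\log(1/\delta)},$$
*we have*
$$\mathbb P\big(|u\zeta_i|\le R/2\ \text{ and }\ \|p_\zeta-\bar p_\zeta\|_1>C\delta^\alpha+4\delta_\zeta\big)\le C\delta^2,\tag{2}$$
$$\|p-\bar p\|_1\le\mathbb E\|p_\zeta-\bar p_\zeta\|_1\le C\delta^\alpha.\tag{3}$$

*Proof.* We use induction on $j$. Translate $y$ and $f$ so that $p(0)\ge\kappa$. For each $y$, the function $\xi_y(\zeta)=\log\omega_\zeta(y)$ is a separable polynomial.

**Step 1: three probes.** On $[0,\kappa/2]$ we have $p\ge\kappa/2$. Divide this interval into five equal parts. Choose $y_1,y_2,y_3$ in the first, third and fifth parts with $\delta(y_k)\le C\delta$. By (1), $\omega(y_k)\ge\kappa/4$ when $\delta$ is small.

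Where $\omega_\zeta(y_k)>4$, (1) gives $\omega_\zeta(y_k)\le4\delta_\zeta(y_k)^2$. This event therefore contributes at most $C\delta^2$ to $\mathbb E\omega_\zeta(y_k)=\omega(y_k)$. It follows that
$$\mathbb P\big(\kappa/8\le\omega_\zeta(y_k)\le4\big)\ge\kappa/64 .$$
By (P1), $\|\xi_{y_k}\|_2\le C$. Define separable polynomials $P,h,g$ by
$$-2\xi_{y_k}=Py_k^2-2hy_k+g+\log2\pi,\qquad k=1,2,3.$$
The probes are well separated, so these polynomials also have bounded norms.

**Step 2: typical children.** On an event $A$ of probability at least $0.99$, we have $|\xi_{y_k}|\le C$, $\delta_\zeta(y_k)\le C\delta$ and $\delta_\zeta\le C\delta$. On $A$, (1) gives $p_\zeta(y_k)\ge c$ and $\log p_\zeta(y_k)=\xi_{y_k}+O(\delta)$.

By (3) at depth $j-1$, each such $p_\zeta$ is within $C\delta^\alpha$ in $L^1$ of some $\varphi_{\mu(\zeta),T(\zeta)}$ with $T(\zeta)\in[1,C]$. For $j=1$ this holds exactly, with $T(\zeta)=1$. Both densities are Lipschitz, so the estimate also holds uniformly after halving $\alpha$. In particular $|\mu(\zeta)|\le C$. Comparing logarithms at the probes gives, on $A$,
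$$(P,h,g)=\Big(\frac1{T(\zeta)},\ \frac{\mu(\zeta)}{T(\zeta)},\ \frac{\mu(\zeta)^2}{T(\zeta)}+\log T(\zeta)\Big)+O(\delta^\alpha).\tag{4}$$

Thus Lemma 3 applies and $\operatorname{Var}P=O(\delta^\alpha)$. On a subevent of probability at least $0.98$, we then have $T(\zeta)=T+O(\delta^\alpha)$ for a constant $T\in[1,C]$. On that subevent, (4) gives
$$\mu(\zeta)=Th+O(\delta^\alpha),\qquad(Th)^2=T(g-\log T)+O(\delta^\alpha).$$
By (P1), the second estimate holds in $L^2$. Lemma 2 now gives $Th=\mu+\langle a,\zeta\rangle+O(\delta^\alpha)$ in $L^2$, with $\mu$ and $\|a\|$ bounded.

Let $u=a_i$ be an entry of $a$ of largest modulus. The off-diagonal bound in Lemma 2 yields
$$\Big(\sum_{k\ne i}a_k^2\Big)^2\le\sum_{k\ne k'}a_k^2a_{k'}^2=O(\delta^\alpha).$$
Consequently, for some fixed $b\in(0,1/2]$, there is an event $A'$ of probability at least $0.9$ on which
$$|\zeta_i|\le C,\qquad\|p_\zeta-\bar p_\zeta\|_\infty\le C\delta^{2b}.\tag{5}$$

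**Step 3: rare children.** Let $Y=\{y\in[-R,R]:\delta(y)\le\sqrt\delta\}$. Its complement in $[-R,R]$ has measure at most $\delta$.

Fix $y\in Y$. On a subevent of $A'$ of probability at least $1/2$, we have $\delta_\zeta(y)\le2\sqrt\delta$. There, (1) and (5) give
$$|\sqrt{\omega_\zeta(y)}-\sqrt{\bar p_\zeta(y)}|\le C\delta^b,\qquad\bar p_\zeta(y)\ge ce^{-y^2}\ge c\delta^b.$$
So the quadratic polynomial $Q_y(\zeta)=\xi_y(\zeta)-\log\bar p_\zeta(y)$ is $O(\delta^{b/2})$ on that subevent. By (P1), and (P2) with $q=16/b$,
$$\mathbb P(|Q_y|>\delta^{b/4})\le C\delta^4.$$

Integrate this over $Y$ and apply Markov's inequality. Outside an event of probability $C\delta^2$, the set $Y_\zeta=\{y\in Y:|Q_y(\zeta)|\le\delta^{b/4}\}$ covers $[-R,R]$ up to measure $2\delta$. On $Y_\zeta$, (1) gives
$$|\sqrt{p_\zeta}-\sqrt{\bar p_\zeta}|\le\delta_\zeta(y)+C\delta^{b/4}\sqrt{\bar p_\zeta}.$$
By Cauchy–Schwarz,
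$$\int_{Y_\zeta}(\bar p_\zeta-p_\zeta)_+\le2\int_{Y_\zeta}\sqrt{\bar p_\zeta}\,|\sqrt{\bar p_\zeta}-\sqrt{p_\zeta}|\le2\delta_\zeta+C\delta^{b/4}.$$
If also $|u\zeta_i|\le R/2$, the mass of $\bar p_\zeta$ outside $Y_\zeta$ is at most $2\delta+2e^{-R^2/(32T)}=O(\delta^\alpha)$. Since $\|p_\zeta-\bar p_\zeta\|_1=2\int(\bar p_\zeta-p_\zeta)_+$, this proves (2).

Finally, (3) follows by averaging, using $\mathbb E\bar p_\zeta=\bar p$, $\mathbb E\delta_\zeta\le\delta$ and
$$\mathbb P(|u\zeta_i|>R/2)\le2\delta^{b/(8u^2)},\tag{6}$$
where the right side is read as zero if $u=0$. ∎

## C An Odd Test for Each Layer

Let $\psi=-\varphi_{0,2}'$. This function is odd, bounded by $1$ and $1$-Lipschitz. For a node of positive depth, let $\tilde f$ be an independent copy of $f$, and define
$$\tau=\mathbb E\big[z_1\psi(f-\tilde f)\big],\qquad s=\sum_k\tau_k^3 .$$
We call $s$ the *test* of the node. It depends only on $f$, is unchanged by adding a constant to $f$, and changes sign with $f$. Bessel's inequality gives $\|\tau\|\le1$, and the map $\tau\mapsto s$ is $3$-Lipschitz on the unit ball.

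Along a path $z$, let $s_l$ be the test of the node reached by fixing $z_{<l}$.

**Lemma 5.** *Let $\theta$ range over a compact subset of $(1,\infty)$. There are $\sigma,C>0$ such that every node of depth $L$ with $\omega=\varphi_{0,\theta}$ and defect at most $\delta$ satisfies*
$$\mathbb P\big(\max_l|s_l|\le\sigma\big)\le C\delta^2 .$$

*Proof.* It suffices to treat $\delta>0$. For any node, put $V=\int p^2$. We first prove a one-step claim: given $\kappa,\varepsilon>0$, there are $\sigma,C$ such that, for nodes of depth between $1$ and $L$ and defect at most $\delta$,
$$V\ge\kappa\ \text{ and }\ |s|\le\sigma\quad\Longrightarrow\quad\mathbb P(|V_\zeta-V|>\varepsilon)\le C\delta^2.\tag{7}$$
By enlarging $C$, we may assume that $\delta$ is small. Lemma 4 applies because $\max p\ge V$.

The convolution identity $\varphi*\varphi=\varphi_{0,2}$ gives $\tau=-\mathbb E[\zeta\int p_\zeta p']$. Integration by parts gives
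$$\Big|\int p_\zeta p'-\int\bar p_\zeta\bar p'\Big|\le\|p_\zeta-\bar p_\zeta\|_1+\|p-\bar p\|_1.$$
The right side is bounded and has mean $O(\delta^\alpha)$ by (3). Also $\mathbb E[\zeta\bar p_\zeta]=-ue_i\bar p'$. Bessel's inequality therefore yields
$$\tau=ue_i\int(\bar p')^2+O(\delta^\alpha),\qquad\text{so}\qquad c|u|^3\le\sigma+C\delta^\alpha.$$

For small $\sigma$ and $\delta$, we obtain $u^2\le\min(b/16,\varepsilon/4)$. Now use (2), (6) and the bound $\mathbb P(\delta_\zeta>\varepsilon/16)\le C\delta^2$. They show that $\|p_\zeta-\bar p_\zeta\|_1\le\varepsilon/2$ outside an event of probability $C\delta^2$. Since $\int\varphi_{\mu,T}^2=(4\pi T)^{-1/2}$, outside that event
$$|V_\zeta-V|\le\|p_\zeta-\bar p_\zeta\|_1+u^2+\|p-\bar p\|_1\le\varepsilon.$$
This proves (7).

Now let $V_0,\dots,V_L$ be the values of $V$ along a path. Choose $\kappa$ and $\varepsilon$ so that, for every allowed $\theta$,
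$$2\kappa\le(4\pi\theta)^{-1/2},\qquad(L+1)\varepsilon<\min\{\kappa,\ (4\pi)^{-1/2}-(4\pi\theta)^{-1/2}\}.$$
At the root, (1) gives $\|p-\varphi_{0,\theta}\|_1\le2\delta$. We may therefore assume that $|V_0-(4\pi\theta)^{-1/2}|\le\varepsilon$. At every leaf, $V_L=(4\pi)^{-1/2}$.

So every path has a first step at which $V$ changes by more than $\varepsilon$, and $V\ge\kappa$ just before that step. Apply (7) conditionally at each level and sum over the levels. By (1), the mean squared defect at each level is at most $\delta^2$, which proves the lemma. ∎

We return to vector outputs. For a unit eigenvector $v$ of $\mathbf E(x)$, let $s_l(x,v,z)$ be the tests of the scalar function $\langle v,f(x,\cdot)\rangle$. They are odd in $v$.

**Proposition 1.** *Assume one of the following:*

- *(i) $L=1$, and an eigenvalue $\theta_i$ is simple and active on a compact set $X_0\subset X$;*
- *(ii) the data are regular with $r=1$, and we take $i=1$ and $X_0=X$.*

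*There are $\sigma,C>0$ such that, for every model, every $x\in X_0$ and either unit eigenvector $v$ of $\theta_i(x)$,*
$$\mathbb P_z\big(\max_l|s_l(x,v,z)|\le\sigma\big)\le C\Delta(x).$$

*Proof.* We may assume that $\Delta(x)<\infty$, and we subtract $m(x)$ from $y$ and $f$.

**Case (ii).** We reduce to a scalar output, so suppose $D>1$. Split $y$ and $f$ into their components along $v$ and orthogonal to $v$. Write
$$\Delta=\Delta_1+\Delta_\perp,\qquad\Delta_\perp=\mathbb E\|y_\perp-f_\perp\|^2-\sum_{k\ge2}\theta_k.$$
Divide $y_\perp$ and $f_\perp$ by $\sqrt{\theta_2}$ and apply Lemma 1 to the rescaled problem. This gives $\Delta_1+\Delta_\perp/\theta_2\ge0$, and hence $\Delta_1\le\Delta/(1-\theta_2)$.

Since $y_\perp$ is independent of $\langle v,y\rangle$, the quantity $\Delta_1$ is the average gap of the scalar models obtained by fixing $y_\perp$ in the encoder. One of these models has gap at most $\Delta_1$. By Lemma 1, it defines a node with weight $\varphi_{0,\theta_1}$ and squared defect at most $\Delta_1/2$. Lemma 5 gives the result.

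**Case (i).** Here the test does not depend on $z$. It suffices to exclude a sequence of models and points along which both $\Delta\to0$ and $s\to0$. The widths may vary along the sequence. We pass to a subsequence on which $(x,v)$ converges, suppress the index, and write $\mathbf S$ for the limiting matrix.

By Lemma 1 and the triangle inequality, $\sqrt{\mathbb E\varphi(y-f)}-\sqrt{\nu_*(y)}\to0$ locally in $L^2(dy)$. Every vague limit of the laws of $f$ thus becomes $\mathcal N(0,\mathbf I+\mathbf S)$ after convolution with $\varphi$. Hence $f$ converges in law to $\mathcal N(0,\mathbf S)$.

Choose probes $y_0,\dots,y_D$ in small balls around the vertices of a fixed simplex, at which the integrand in Lemma 1 tends to zero. Since $f$ is tight, each $\|y_k-f\|^2$ differs from a separable polynomial by $o(1)$ in probability. Solving the resulting linear system, we find separable polynomials $h_1,\dots,h_D,g$ such that
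$$f-h\to0,\qquad\|f\|^2-g\to0\qquad\text{in probability}.$$
By (P1), the $h_a$ have bounded norms and $\sum_ah_a^2-g\to0$ in $L^2$. Lemma 2 gives $f-\mu-\mathbf Uz\to0$ in probability. Therefore
$$\mathbf U\mathbf U^\top\to\mathbf S,\qquad\|\operatorname{offdiag}(\mathbf U^\top\mathbf U)\|_F\to0.$$

Put $u=\mathbf U^\top v$, and let $\lambda>0$ be the limit of $\theta_i-1$. Then $\|u\|^2\to\lambda$ and $\|(\mathbf U^\top\mathbf U-\lambda\mathbf I)u\|\to0$. The eigenvalue $\lambda$ of $\mathbf S$ is simple. By Weyl's inequality, exactly one diagonal entry of $\mathbf U^\top\mathbf U$ approaches $\lambda$, and the others stay uniformly away from it. Hence $u$ is within $o(1)$ of $\pm\sqrt\lambda$ times a coordinate vector.

Gaussian integration by parts and Bessel's inequality now give $\tau=-\varphi_{0,2+2\lambda}''(0)\,u+o(1)$. So $|s|$ has a positive limit, which is a contradiction. ∎

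## D Proofs of Theorems 1 and 2

We identify sections of an eigenvector bundle with continuous functions of $(x,v)$ that are odd in the unit eigenvector $v$.

### D.1 Lower bounds

For Theorem 1(a), let $K$ be the curve and put $k=L=1$. Let $X_0$ be a compact neighborhood of $K$ on which the eigenvalue remains simple and active.

For Theorem 2(b), put $k=k_L$ and $X_0=X$. Let $K$ be the $k$-skeleton, pushed into the interior along a collar if $X$ has a boundary.

In both cases, any $L$ sections over $K$ have a common zero. Also, for each $\varepsilon\le1$, the set $K$ has an $\varepsilon$-net of size at most $C\varepsilon^{-k}$.

**The tests are Lipschitz.** Let $\|f\|_{\rm Lip}\le\Lambda$, where $\Lambda\ge1$. We have
$$|\langle v,f(x,z)\rangle-\langle v',f(x',z)\rangle|\le B(z)\big(\|x-x'\|+\|v-v'\|\big).$$
By Bessel's inequality, $s_l(\cdot,\cdot,z)$ is Lipschitz with constant $C\,\mathbb E[B^2\mid z_{<l}]^{1/2}$. By Markov's inequality, all $L$ of these constants are at most $C\Lambda$ for a set of $z$ of probability at least $1/2$.

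Fix such a $z$. The function $M_z(x)=\max_l|s_l(x,\pm v,z)|$ is well defined and $C\Lambda$-Lipschitz on $X_0$.

**The tests are small on a set of measure $c\Lambda^{-k}$.** Let $\Pi$ be the nearest-point projection onto $X$. Take $a$ uniformly distributed in a small fixed ball around $0\in\mathbb R^{D_0}$. The map $x\mapsto\Pi(x+a)$ from $K$ to $X_0$ is homotopic to the inclusion, so it pulls the eigenvector bundle back to an isomorphic bundle. Thus $M_z$ vanishes somewhere on its image.

Take a $(c\sigma/\Lambda)$-net $x_1,\dots,x_J$ of $K$, with $J\le C\Lambda^k$. For every $a$, some $j$ satisfies $M_z(\Pi(x_j+a))\le\sigma$. Since $\Pi$ is a submersion near $K$, the law of each $\Pi(x_j+a)$ has density at most $C$ relative to the law of $x$. A union bound gives
$$1\le C\Lambda^k\,\mathbb P_x\big(x\in X_0,\ M_z(x)\le\sigma\big).$$

**Conclusion.** Integrate over $z$ and apply Proposition 1:
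$$c\Lambda^{-k}\le\mathbb P_{x,z}\big(x\in X_0,\ M_z(x)\le\sigma\big)\le C\,\mathbb E_x\Delta(x).$$
This proves both rate lower bounds.

If $L=1$ and $f$ is merely continuous in $x$, dominated convergence shows that $s_1$ is continuous. It then vanishes somewhere on the curve, and Proposition 1 gives $\Delta\ge1/C$ at that point.

Finally, a nontrivial real line bundle changes sign along some smooth interior loop. So Theorem 1(a) supplies the lower bound in Theorem 1(b). ∎

### D.2 Upper bounds

Let $1\le k\le\dim X$. Suppose that each $\mathcal E_i$ has $L$ sections without a common zero over the $(k-1)$-skeleton. After approximation and normalization, they give an odd Lipschitz map $F_i(x,v)\in S^{L-1}$ over that skeleton.

In each top-dimensional simplex of the barycentric subdivision, exactly $k$ vertices are barycenters of simplices of dimension below $k$. Let $t(x)$ be the sum of their barycentric coordinates. When $t(x)>0$, renormalizing these coordinates defines a point $a(x)$ of the $(k-1)$-skeleton. These definitions agree on common faces, and
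$$\mathbb P_x(t(x)<\varepsilon)\le C\varepsilon^k.$$

Define
$$F_i^\varepsilon(x,v)=\min\{1,t(x)/\varepsilon\}\,F_i(a(x),v_a),$$
where $v_a$ is the continuation of $v$ along the segment from $x$ to $a(x)$. Set $F_i^\varepsilon=0$ where $t=0$. The derivative of $a$ is $O(1/t)$, so $F_i^\varepsilon$ is odd and $C/\varepsilon$-Lipschitz. Take $d_l=r$ and
$$f(x,z)=m(x)+\sum_{l=1}^L\sum_{i=1}^r\sqrt{\theta_i(x)-1}\;F^\varepsilon_{i,l}(x,v_i)\,v_i\,z_{l,i}=:m(x)+\sum_l\mathbf U_l(x)z_l.$$
This expression does not depend on the signs of the unit eigenvectors $v_i$, and $\|f\|_{\rm Lip}\le C/\varepsilon$.

The exact posterior of $z_l$ given $(y,z_{<l})$ is Gaussian, with affine mean and precision
$$\mathbf I+\mathbf U_l^\top\Big(\mathbf I+\sum_{j>l}\mathbf U_j\mathbf U_j^\top\Big)^{-1}\mathbf U_l.$$
This matrix is diagonal, since the $i$-th column of every $\mathbf U_j$ is parallel to $v_i$. We use this posterior as the encoder.

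The gap is then bounded uniformly in $x$ and $\varepsilon$. Where $t\ge\varepsilon$, we have $\sum_l\mathbf U_l\mathbf U_l^\top=\mathbf S$, so the gap vanishes by Lemma 1. Choosing $\varepsilon=C/\Lambda$ gives $G_L(\Lambda)=O(\Lambda^{-k})$.

If the sections have no common zero on all of $X$, we use $F_i$ itself and obtain $\Delta\equiv0$.

General position provides the required sections on the $(L-1)$-skeleton, which is all of $X$ when $L>\dim X$. This proves Theorem 2(a). The definition of $k_L$ gives the upper bounds in Theorem 2(b), and the case $L=1$ gives those in Theorem 1(b). ∎

## E Proof of Theorem 3

The matrix $\mathbf S^{1/2}$ is smooth in $x$, because the spectrum of $\mathbf E$ avoids $1$. Set
$$\mathbf M=\mathbf\Sigma_1^{1/2}(\mathbf I+\mathbf S)\mathbf\Sigma_1^{1/2},\qquad\mathbf U_1=\mathbf S^{1/2}(\mathbf I+\mathbf S)^{-1/2}\mathbf\Sigma_1^{-1/2}.$$
Direct multiplication gives
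$$\mathbf U_1\mathbf M\mathbf U_1^\top=\mathbf S,\qquad\mathbf M^{-1}+\mathbf U_1^\top\mathbf U_1=\mathbf\Sigma_1^{-1}.\tag{8}$$

Let $\kappa=\max(1,\max_x\theta_1(x))$, so that $\kappa<t$. For $a\in[0,1]$, put $\mathbf M_a=\mathbf\Sigma_1^{1/2}(\mathbf I+a\mathbf S)\mathbf\Sigma_1^{1/2}$. Then $\mathbf\Sigma_1\preceq\mathbf M_a\preceq\kappa\mathbf\Sigma_1$, so the $i$-th smallest eigenvalue of $\mathbf M_a$ lies in $[t^i,\kappa t^i]$. These intervals are disjoint and lie above $1$.

The eigenlines of $\mathbf M_a(x)$ therefore form line bundles over $X\times[0,1]$. They are constant at $a=0$, and hence trivial at $a=1$. So $\mathbf M(x)$ has smooth orthonormal eigenvectors $u_i(x)$, with eigenvalues $\lambda_i(x)>1$. Let $\mathbf U_2$ have columns $\sqrt{\lambda_i-1}\,u_i$.

Under the prior, $h_1$ has covariance $\mathbf I+\mathbf U_2\mathbf U_2^\top=\mathbf M$. By (8), $f\sim\mathcal N(m,\mathbf S)$, and the exact posterior of $h_1$ given $y$ has covariance $\mathbf\Sigma_1$. The law of $h_2$ given $h_1$ has covariance
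$$\mathbf\Sigma_2=(\mathbf I+\mathbf U_2^\top\mathbf U_2)^{-1}=\operatorname{diag}(1/\lambda_i).$$
By the Markov property, the product of these two diagonal Gaussians is the exact joint posterior. Lemma 1, applied in the standard coordinates $(h_2,\,h_1-\mathbf U_2h_2)$, gives $\Delta\equiv0$. ∎
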